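# Space Lower Bounds for Cold Spots in Multidimensional Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *cold spot* of a stream of $n$ points in the unit cube is a largest region holding at most $\varepsilon n$ of them. We determine the memory needed to find one in the plane, when area and population may both be off by a fixed factor $c>1$. We assume that $\varepsilon$ is small, and that $n$ is known and exceeds a fixed power of $1/\varepsilon$. With failure probability $1/3$, the number of bits is $\Theta(\frac1\varepsilon\log\log\frac1\varepsilon)$ for axis-parallel squares, $\Theta(\frac1\varepsilon\log\frac1\varepsilon\log\log\frac1\varepsilon)$ for axis-parallel rectangles, and $\Theta(\frac1\varepsilon\log^2\frac1\varepsilon)$ for convex regions. Deterministic algorithms need $\Theta(\frac1\varepsilon\log\frac1\varepsilon\log n)$ bits for axis-parallel rectangles. In every fixed dimension $d\ge3$, axis-parallel boxes have the same randomized complexity as in the plane, up to a power of $\log\log\frac1\varepsilon$. If $d\geq6$ and no volume may be lost, their complexity on a sufficiently fine polynomial grid rises to $\Theta(\frac1\varepsilon\log^2\frac1\varepsilon)$.

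## 1 Introduction

In many monitoring applications, the absence of data is itself an event. A part of a sensor field that sends few reports may have failed, and a sparse region of a customer database may reveal a useful rule. Hershberger, Shrivastava, Suri, and Tóth [9] call such regions *cold spots*. They list them among the applications of *adaptive spatial partitioning* (ASP), a deterministic summary that uses $O(\frac1\varepsilon\log R)$ counters for points given at resolution $1/R$.

They observe that a largest *empty* box cannot be found in small space. They ask instead for a largest box with at most $\varepsilon n$ points, and suggest looking for it among the leaves of their quadtree. This leaves open how much memory the relaxed query needs, especially when the sparse region is long and thin.

Let $P$ be a stream of $n$ points in $[0,1]^d$, and fix a family of open regions in the cube and a constant $c>1$. A *$c$-approximate cold spot* is a region $B$ of the family such that

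$$|P\cap B|\le\varepsilon n,\qquad \operatorname{vol}(B)\ge\operatorname{vol}(B')/c\ \text{ for every region $B'$ with } |P\cap B'|\le\varepsilon n/c .$$

It is *full-size* if $\operatorname{vol}(B)\ge\operatorname{vol}(B')$ for every such $B'$.

Throughout the paper, $d$ and $c$ are fixed, $\varepsilon$ is sufficiently small in terms of them, and $n\ge\varepsilon^{-3d}$ is given in advance. We measure space in bits: an $S$-bit algorithm makes one pass and has at most $2^S$ states between arrivals. Random bits and the work within an update are not charged. The lower bounds also allow the transitions to depend on the time.

### 1.1 Our Results

**Cold spots in the plane.** For every fixed $c>1$, the space complexity of $c$-approximate cold spots is as follows.

| Regions | Failure probability $1/3$ | Deterministic |
|---|---|---|
| Axis-parallel squares, or quadtree cells | $\Theta(\frac1\varepsilon\log\log\frac1\varepsilon)$ | $\Theta(\frac1\varepsilon\log n)$ |
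| Axis-parallel rectangles | $\Theta(\frac1\varepsilon\log\frac1\varepsilon\log\log\frac1\varepsilon)$ | $\Theta(\frac1\varepsilon\log\frac1\varepsilon\log n)$ |
| Rotated rectangles, or convex regions | $\Theta(\frac1\varepsilon\log^2\frac1\varepsilon)$ | not determined |

For the first two rows we obtain tight bounds at every failure probability $\delta\le1/3$.

The hard streams need only $R=O(\varepsilon^{-2})$. At this resolution, no deterministic summary that finds cold rectangles can be asymptotically smaller than the ASP. Randomization shortens the counters to $\Theta(\log\log\frac1\varepsilon)$ bits, and saves nothing more. For convex regions, no summary is asymptotically smaller than a random sample.

**Higher dimensions.** Consider axis-parallel boxes and failure probability $1/3$. For every $d\ge3$ the planar lower bound persists, and $O(\frac1\varepsilon\log\frac1\varepsilon(\log\log\frac1\varepsilon)^4)$ bits suffice. The slack in the volume is essential here. For $d\ge6$, full-size cold spots need $\Theta(\frac1\varepsilon\log^2\frac1\varepsilon)$ bits, when $R$ is a power of two between $4\varepsilon^{-2}$ and $\varepsilon^{-O(1)}$.

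**Least frequent items.** Naming an item whose frequency is within $\varepsilon n$ of the minimum requires $\Omega(\frac1\varepsilon\log\log\frac1\varepsilon)$ bits, even with failure probability $1/3$.

### 1.2 Related Previous Work

Largest empty boxes have been studied extensively offline [6, 7]. The closest streaming problem is the $\varepsilon$-Minimum problem of Bhattacharyya, Dey, and Woodruff [4], which asks for an approximately least frequent item. Apart from an additive $\log\log n$, they prove bounds of $O(\frac1\varepsilon\log\log\frac1\varepsilon)$ and $\Omega(\frac1\varepsilon)$. We close this gap for the version in which the item must be named.

Wang [13] proved tight lower bounds for many deterministic approximate counters. His potential function applies only to algorithms that never err. Aden-Ali, Han, Nelson, and Yu [1] proved that $k$ randomized counters with failure probability $\delta$ need $\Omega(k\log\log\frac1\delta)$ bits on long streams, provided that the relative error is $O(1/\log\log\frac1\delta)$.

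Section 2 borrows several ideas from [1]: an input with many time scales, conditioning on the states at block boundaries, and an information count that originates with Braverman, Garg, and Woodruff [5]. The argument in [1] extracts an error from one scale, which causes its restriction on the accuracy. We need an arbitrarily large constant error, and obtain it by reweighting all scales together. The reweighting is in the spirit of Eldan's stochastic localization [8].

Our planar point sets are a variant of the binary nets that Wei and Yi [14] use for additive range counting. Section 4.2 combines them with the representation of rectangles as points in $\mathbb R^4$, used for $\varepsilon$-nets by Pach and Tardos [11]. Liberty, Mitzenmacher, Thaler, and Ullman [10] showed that sampling is optimal for itemset threshold queries. In their bounds the dimension grows with $1/\varepsilon$.

## 2 Selecting a Light Counter

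We begin with a problem that has no geometry. A $k\times K$ matrix of bits arrives column by column. A row is *heavy* if it has at least $K/256$ ones, and *light* if it has at most $\beta K$ ones, where $0<\beta<1/256$ is a constant.

After the last column, the algorithm receives a set $O$ of $D$ row indices, and reports one of them or nothing. A fixed family, comprising at least $99\%$ of all $D$-sets, is declared *admissible*. The algorithm *errs* in two cases:

- it reports a heavy row;
- it reports nothing, although $O$ is admissible and contains a light row.

We call this the *selection problem*. Information is measured in nats.

### 2.1 The Input Distribution

Choose $\tau\ge128$ with $e^{-\tau^2/2048}\le\beta/100$. Put $M=e^{\tau^2/2}$ and $\eta=(16M)^{-2}$, and choose an even integer $b\ge1+(32M)^2$. These constants depend only on $\beta$. Let $K=b^L$, where $L\ge4\tau^2$.

Identify the columns with the leaves of a complete $b$-ary tree of depth $L$, and write $|v|$ for the depth of a node. An inner node *acts on* the leaves below its first $b/2$ children. For every row $i$, each inner node $v$ receives an independent uniform sign $\sigma_v^i$. The entry of row $i$ in column $t$ is

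$$x_t^i=\mathbf 1[Z_t^i>\tau/32],\qquad\text{where}\qquad Z_t^i=\frac1{\sqrt L}\sum_{v\text{ acts on }t}\sigma_v^i .$$

Hoeffding's inequality gives $\Pr[Z_t^i>z]\le e^{-z^2/2}$ for $z\geq 0$. By Markov's inequality, a row is therefore light with probability at least $0.99$. It is heavy with positive probability: if all its signs are positive, then $Z_t^i\ge\sqrt L/2\ge\tau$ for at least half of the leaves.

### 2.2 Complexity Analysis

Run a deterministic $S$-bit algorithm on independent rows of this kind. The *boundary* $\Phi_v$ of a node $v$ consists of the signs of its proper ancestors in all rows, together with the states just before and just after the columns below $v$. Define

$$m_v^i=\mathbb E[\sigma_v^i\mid\Phi_v],\qquad \eta_i=\frac1L\sum_{v\text{ inner}}b^{-|v|}\,\mathbb E\big[(m_v^i)^2\big].$$

We first show that a small algorithm forgets most signs.

**Lemma 2.1.** *We have $\sum_i\eta_i\le4S/L$.*

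*Proof.* Let $\sigma_v$ be the vector of signs at $v$. Pinsker's inequality and the independence of its coordinates give $\sum_i\mathbb E[(m_v^i)^2]\le2I(\sigma_v;\Phi_v)$.

Fix a leaf $t$, and let $s_t$ be the state after column $t$. Let $F$ consist of the signs of the nodes that act on some later leaf. Let $H_v$ consist of the signs of the nodes that precede $v$ in preorder.

Suppose that $v$ is a proper ancestor of $t$ that does not act on $t$. Then $\sigma_v$ is independent of $(H_v,F)$, and $\Phi_v$ is determined by $(H_v,F,s_t)$. Hence

$$I(\sigma_v;\Phi_v)\le I(\sigma_v;s_t\mid H_v,F).$$

By the chain rule, the right-hand sides sum to at most $S$. Each inner node $v$ plays this role for a fraction $b^{-|v|}/2$ of the leaves. Averaging over $t$ gives $\sum_vb^{-|v|}I(\sigma_v;\Phi_v)\le2S$. □

The next lemma is the main step. A row with small $\eta_i$ can be heavy without the final state showing it.

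**Lemma 2.2.** *Let $E$ be an event determined by the final state, with $\Pr[E]\ge1/4$. If $\eta_i\le\eta$, then $\Pr[E\text{ and row $i$ is heavy}]\ge2^{-K-8}$.*

*Proof.* We omit the superscript $i$.

*Reweighting.* Let $\mathcal G_j$ be the collection of boundaries at depth $j$. It determines $\mathcal G_{j-1}$ and the final state. Conditioning on $\mathcal G_j$ places a separate constraint on each subtree rooted at depth $j$: its columns must lead from one prescribed state to another. The sign families of these subtrees are thus conditionally independent, and the law of the family at $v$ depends only on $\Phi_v$.

Put $\theta=\tau/\sqrt L\le1/2$, and define

$$\rho_v=1+\theta(\sigma_v-m_v),\qquad \Pi_j=\mathbf 1_E\prod_{|u|<j}\rho_u,\qquad W_v=\mathbf 1_E\prod_{u\text{ a proper ancestor of }v}\rho_u .$$

We have $0\le\rho_v\le2$. Given $\mathcal G_{|v|}$, the factor $\rho_v$ has mean $1$ and second moment at most $1+\theta^2$. Consequently,

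$$\mathbb E\,\Pi_j=\mathbb E\,W_v=\Pr[E],\qquad \mathbb E\,W_v^2\le(1+\theta^2)^L\le M^2 .$$

If $f$ depends only on $\Phi_v$ and the signs in the subtree of $v$, then

$$\mathbb E[\Pi_{|v|}f]=\mathbb E[W_vf].\tag{1}$$

To see this, condition on $\mathcal G_{|v|-1},\dots,\mathcal G_0$ in turn. At each depth, the factors off the path to $v$ have mean $1$ and are conditionally independent of everything else in the product.

*The gain.* The average of $Z_t$ over all leaves is $\bar Z=\frac1{2\sqrt L}\sum_vb^{-|v|}\sigma_v$. Let $U_v=\sum_ub^{|v|-|u|}\sigma_u$, where $u$ ranges over the inner nodes strictly below $v$. Then $\mathbb E\,U_v^2\le1/(b-1)$. Conditional independence given $\mathcal G_j$, followed by (1), yields

$$\begin{aligned}\mathbb E[(\Pi_{j+1}-\Pi_j)\bar Z]&=\frac{\theta}{2\sqrt L}\sum_{|v|=j}b^{-j}\,\mathbb E\big[\Pi_j(\sigma_v-m_v)(\sigma_v+U_v)\big]\\&=\frac{\tau}{2L}\sum_{|v|=j}b^{-j}\,\mathbb E\big[W_v\big(1-m_v^2+(\sigma_v-m_v)U_v\big)\big].\end{aligned}$$

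By Cauchy–Schwarz, the last expectation is at least $\frac14-M(\mathbb E\,m_v^2)^{1/2}-2M/\sqrt{b-1}$. We sum over $j<L$ and use the concavity of the square root. Since $\mathbb E\bar Z^2\le1$, we also have $\mathbb E[\Pi_0\bar Z]\ge-1$. Hence

$$\mathbb E[\Pi_L\bar Z]\ \ge\ \frac\tau2\Big(\frac14-\frac1{16}-\frac1{16}\Big)-1=\frac\tau{16}-1.\tag{2}$$

*From signs to bits.* For every leaf $t$,

$$Z_t\le\tau/32+2\tau x_t+(Z_t-2\tau)_+ .$$

Integrating Hoeffding's bound gives $\mathbb E(Z_t-2\tau)_+^2\le2e^{-2\tau^2}$. By (1) and Cauchy–Schwarz, $\mathbb E[\Pi_L(Z_t-2\tau)_+]\le\sqrt2Me^{-\tau^2}\le1$.

Let $\bar x$ be the fraction of ones in the row. From (2) we obtain

$$2\tau\,\mathbb E[\Pi_L\bar x]\ge\tau/32-2\ge\tau/64 .$$

Since $\bar x\le\frac1{256}+\mathbf 1[\text{heavy}]$, it follows that $\mathbb E[\Pi_L\mathbf 1[\text{heavy}]]\ge\frac1{256}$. The tree has fewer than $K$ inner nodes, so $\Pi_L\le2^K\mathbf 1_E$. This proves the lemma. □

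**Theorem 2.3.** *Let $K=b^L$ with $L\ge4\tau^2$, and let $1\le D\le k/2$. If a randomized algorithm for the selection problem errs with probability at most $\delta$, where $\delta\le1/3$ and $\delta<D\,2^{-K-10}$, then it uses more than $\eta kL/32$ bits.*

*Proof.* Suppose that $S\le\eta kL/32$. Choose distinct indices $i_1,\dots,i_D$ uniformly, and let $O$ be their set. Draw the rows independently as above, but condition rows $i_2,\dots,i_D$ to be heavy. Let $E$ be the event that $i_1$ is reported. Then $\Pr[E]\ge1-0.01-0.01-\frac13>0.64$.

Fix the random string, the indices $i_2,\dots,i_D$, and their rows. What remains is a deterministic algorithm on at least $k/2$ independent rows, among which $i_1$ is uniform. By Lemma 2.1, $\eta_{i_1}>\eta$ for at most a quarter of the choices of $i_1$.

Once $i_1$ is also fixed, $E$ is determined by the final state. The conditional probability of $E$ averages more than $0.64$, so it is at least $1/4$ with probability greater than $1/2$. Thus Lemma 2.2 applies with probability at least $1/4$, and

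$$\Pr[E\mid\text{row $i_1$ is heavy}]\ \ge\ \Pr[E\text{ and row $i_1$ is heavy}]\ \ge\ 2^{-K-10}.$$

Under this conditioning, all $D$ rows of $O$ are heavy and play symmetric roles. Each is reported with probability at least $2^{-K-10}$. These $D$ events are disjoint, and each is an error, contradicting the bound on $\delta$. □

## 3 Applications

### 3.1 Least Frequent Items

**Theorem 3.1.** *Consider streams of length $n\ge\varepsilon^{-2}$ over a universe of $\lfloor10^{-4}/\varepsilon\rfloor+2$ items. Naming, with probability $2/3$, an item whose frequency is within $\varepsilon n$ of the minimum requires $\Omega(\frac1\varepsilon\log\log\frac1\varepsilon)$ bits.*

*Proof.* Take $k=\lfloor10^{-4}/\varepsilon\rfloor$, $D=\lfloor k/2\rfloor$, and $\beta=1/2048$, with all sets admissible. Let $K$ be the largest power of $b$ not exceeding $\log_2D-11$. Let $u$ be the largest multiple of $512$ with $4kKu\le n$. Then $\varepsilon n<Ku/1024$.

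The items are the $k$ rows, a reference item, and a padding item. For each entry of row $i$, insert $u$ copies of item $i$ if the entry is one, and $u$ copies of the padding item otherwise. Then insert $Ku$ copies of each $i\notin O$, insert $Ku/512$ copies of the reference item, and pad to length $n$.

A correct answer is either the reference item or a row of $O$ that is not heavy. If $O$ contains a light row, the reference item is not correct. Theorem 2.3 applies. □

### 3.2 Squares and Boxes

We need two geometric tools. The first confines a cold spot to regions of our choice. The second controls the populations of many overlapping rectangles independently. All our streams are padded to length $n$ with copies of the origin, which lies in no region.

**Masks.** Let $r$ be the power of two in $[\varepsilon^{-2},2\varepsilon^{-2})$. Divide the unit cube into $r^d$ equal cubes, and let $\Gamma$ be the set of their centers. The *mask* of a set $U$ consists of $\lfloor n/(3r^d)\rfloor$ copies of each point of $\Gamma\setminus U$.

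**Lemma 3.2.** *Let $U$ be a union of at most $3\varepsilon^{-1/10}$ convex sets. If $P$ contains the mask of $U$, then every convex $B$ with $|P\cap B|\le\varepsilon n$ satisfies $\operatorname{vol}(B\setminus U)\le4\varepsilon$.*

*Proof.* The boundary of a convex set meets $O(r^{d-1})$ grid cubes. The cubes that meet the boundary of $B$, or of one of the given sets, therefore have total volume $o(\varepsilon)$. Any other cube that meets $B\setminus U$ lies inside it. Because of the mask, there are at most $(3+o(1))\varepsilon r^d$ such cubes. □

**Cells.** Take positive integers $g,h,m$ with $m\ge g(h+1)$. For $j=1,\dots,h$, put

$$p_j=m+gj,\qquad q_j=m+g(h+1-j).$$

A *block* of level $j$ is a dyadic rectangle obtained by fixing the first $p_j-1$ binary digits of $x$ and the first $q_j-1$ digits of $y$. Its *cell* is the interior of its lower left quarter. Every cell has area $\alpha=2^{-2m-g(h+1)}$, and there are $k=h/(4\alpha)$ cells. The sides of a block are at most $2^{-m}\le\alpha^{1/3}$.

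We divide each cell into $2^{g-1}\times2^{g-1}$ equal *tiles*. The *cylinder* over a cell $C$ is $C\times(0,1)^{d-2}$.

**Lemma 3.3.** *For every assignment $z$ of bits to the cells, there is a set $A_z$ of area $2^{-h}$ that misses each cell with bit $0$, and covers a $2^{1-h}$ fraction of every tile of each cell with bit $1$. It is a union of dyadic squares of side at least $\alpha$.*

*Proof.* For each $j$, impose the following condition on a point $(x,y)$: digit $p_j$ of $x$, digit $q_j$ of $y$, and the bit of the cell of its level-$j$ block have an odd sum. Let $A_z$ be the set of points satisfying all $h$ conditions. They involve only the first $m+gh$ digits of each coordinate.

For fixed $y$, condition $j$ prescribes digit $p_j$ of $x$ in terms of earlier digits. Thus the area is $2^{-h}$.

On a cell of level $j$, condition $j$ holds exactly when its bit is $1$. A tile of this cell fixes $p_j+g-1$ digits of $x$ and $q_j+g-1$ digits of $y$. A condition $j'>j$ reads only fixed digits of $y$, and prescribes a free digit of $x$ in terms of earlier ones. A condition $j'<j$ does the same with $x$ and $y$ exchanged. Each of these $h-1$ conditions halves the area. □

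Call a collection of cells *admissible* if the projections of any two of them are at least $\alpha^{1/3}$ apart on both axes.

**Lemma 3.4.** *Let $D\le\alpha^{-1/10}$. As $\alpha\to0$, a collection of $D$ random cells is admissible with probability $1-o(1)$. A box with at least half of its volume in the cylinders over an admissible collection of $D$ cells meets only one of these cylinders.*

*Proof.* Two random cells are too close with probability $O(\alpha^{1/3})$, and $D^2\alpha^{1/3}=o(1)$. If a box meets two cylinders, its planar projection has area at least $\alpha^{2/3}$. The cylinders then cover at most a $D\alpha^{1/3}=o(1)$ fraction of the box. □

For a failure probability $0\le\delta\le1/3$, define the *counter length*

$$\ell=\log\min\Big\{n,\ \log\frac1{\varepsilon\delta}\Big\}.$$

Thus $\ell=\log n$ for deterministic algorithms, and $\ell=\Theta(\log\log\frac1\varepsilon)$ for $\delta=1/3$.

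**Theorem 3.5.** *Finding a $c$-approximate cold spot with failure probability $\delta\le1/3$ requires $\Omega(\frac{\ell}{\varepsilon}\log\frac1\varepsilon)$ bits for axis-parallel boxes in any fixed dimension $d\ge2$. It requires $\Omega(\ell/\varepsilon)$ bits for axis-parallel squares or quadtree cells in the plane.*

*Proof.* Fix $g$ with $2^{g-1}\ge8c$.

- For boxes, put $m=g(h+1)$ and take the largest $h$ with $\alpha\ge5000c\varepsilon$. Then $k=\Theta(\frac1\varepsilon\log\frac1\varepsilon)$.
- For squares, put $h=1$ and take the largest $m$ with $\alpha\ge5000c\varepsilon$. Then the cells are quadtree cells, and $k=\Theta(1/\varepsilon)$.

In both cases $\alpha=\Theta(\varepsilon)$, so we can fix a constant $\beta<1/256$ with $\beta\alpha\le\varepsilon/c$. Let $D=\lfloor\alpha^{-1/10}\rfloor$. Let $K$ be the largest power of $b$ not exceeding $\min\{n^{1/4},\log_2(D/\delta)-11\}$, so that $\log K=\Theta(\ell)$. By Theorem 2.3, it suffices to solve the selection problem with one row per cell.

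Put $u=\lfloor n/(3Kr^d)\rfloor$. For each column $z$, insert $2^hu$ copies of every point of $\Gamma$ whose first two coordinates lie in $A_z$. This inserts $N=uKr^d\in[n/4,n/3]$ points in all. Let $\bar x_i$ be the fraction of ones in row $i$. By Lemma 3.3, a product $F$ of a tile of cell $i$ with $d-2$ grid intervals receives exactly

$$2N\,\bar x_i\operatorname{vol}(F)\tag{3}$$

points.

When $O$ is given, append the mask of the union of its cylinders, and obtain a cold spot $B$. Report an index $i\in O$ whose cylinder meets $B$ in volume at least $\alpha/(2c)$, if there is one. We check that this is correct whenever $B$ is.

Suppose that $O$ is admissible and contains a light row. By (3), the cylinder of that row holds at most $n\beta\alpha\le\varepsilon n/c$ points. Hence $\operatorname{vol}(B)\ge\alpha/c$. By Lemmas 3.2 and 3.4, at least half of $B$ lies in a single cylinder, so an index is reported.

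Now suppose that $i$ is reported. Every side of the intersection of $B$ with cylinder $i$ is at least $1/(2c)$ times the corresponding side of the cylinder. Shrink the first two sides to whole tiles, losing at most half of each. Shrink the others to whole grid intervals. The remaining volume is at least $\alpha/(9c)$. If row $i$ were heavy, (3) would give $|P\cap B|\ge n\alpha/(4608c)>\varepsilon n$. □

## 4 Extensions to Larger Families of Regions

The next two lower bounds match random sampling. In both, we hide one empty region among populated decoys.

Let $T_1,\dots,T_D$ be independent random regions with a common law. Let $J$ be a uniform index, and put $T=T_J$. The first part of the stream is built from a vector $X=(X_1,X_2,\dots)$, whose law $\mathbb P_T$ depends only on $T$. The rest of the stream depends only on $T_1,\dots,T_D$.

Suppose that the cold spot reveals $J$ with probability at least $0.6$. Fix a random string for which this holds, and let $s=s(X)$ be the state after the first part. For any reference law $\mathbb Q$ of $X$, Fano's inequality gives

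$$0.6\ln D-\ln2\ \le\ I(J;s\mid T_1,\dots,T_D)\ \le\ I(T;s)\ \le\ \mathcal I:=\mathbb E_T\,\mathrm{KL}\big(\mathbb P_T(s)\,\|\,\mathbb Q(s)\big).\tag{4}$$

We take $\mathbb Q$ to be a product law, and let $Q_i$ be the law of $X_i$ given $(s,X_{<i})$ under $\mathbb Q$. Since $s$ is a function of $X$, the chain rule gives

$$\mathcal I=\mathbb E_T\,\mathrm{KL}(\mathbb P_T\|\mathbb Q)-\sum_i\mathbb E_T\mathbb E_{\mathbb P_T}\mathrm{KL}\big(\mathbb P_T(X_i\mid s,X_{<i})\,\|\,Q_i\big),\tag{5}$$

$$\sum_i\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(Q_i\,\|\,\mathbb Q(X_i)\big)=H_{\mathbb Q}(s)\le S.\tag{6}$$

We write $Y_T$ for the density of $\mathbb P_T$ with respect to $\mathbb Q$.

### 4.1 Rotated Rectangles and Convex Regions

**Theorem 4.1.** *In the plane, finding a $c$-approximate cold spot with probability $2/3$ requires $\Omega(\frac1\varepsilon\log^2\frac1\varepsilon)$ bits, both for arbitrarily oriented rectangles and for convex regions.*

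*Proof.* Put

$$q=\lceil120c\rceil,\qquad w=25q^2\varepsilon,\qquad \lambda=\Big\lfloor\frac{\ln(1/w)}{8w}\Big\rfloor,\qquad D=\big\lfloor w^{-1/(200q^2)}\big\rfloor .$$

A random *tube* is the set of $(x,y)\in[0,1)^2$ with $(y-ax-a')\bmod1<w$, where the slope $a$ and the offset $a'$ are independent and uniform in $[0,1)$. It has area $w$ and consists of at most three convex *pieces*.

Two tubes whose slopes differ by at least $\sqrt w$ overlap in area at most $2w^{3/2}$. Indeed, their vertical sections meet only over a set of abscissas of measure at most $2\sqrt w$.

The map $(x,y)\mapsto\big(x,((y-ax-a')\bmod1)/w\big)$ takes a tube onto the unit square and is affine on each piece. The *tiles* of the tube are the preimages of the squares of a $q\times q$ grid.

*The stream.* Under $\mathbb P_T$, the points $X_1,\dots,X_\lambda$ are independent and uniform outside $T$. Round each to $\Gamma$ and insert $\lfloor n/(3\lambda)\rfloor$ copies of it. Then append the mask of $T_1\cup\dots\cup T_D$. With probability $1-o(1)$, the following all hold.

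1. The slopes are at least $\sqrt w$ and differ pairwise by at least $\sqrt w$.
2. Rounding moves no point across the boundary of a tile. The failure probability here is $O(\lambda D/r)$.
3. Every tile of every tube other than $T$ contains at least $\lambda w/(4q^2)$ of the $X_i$, and hence more than $\varepsilon n$ stream points.

For the third property, note that given the first, each $X_i$ hits such a tile with probability at least $w/(2q^2)$. By Chernoff's bound, the tile fails with probability at most $e^{-\lambda w/(16q^2)}=O(w^{1/(128q^2)})=o(1/D)$.

*Recovering $J$.* Assume these properties. The vertical sections of $T$ wrap around over a set of measure at most $\sqrt w$, and the remaining abscissas form at most two intervals. Thus $T$ contains an empty rectangle of area at least $w/3$. A correct output $B$ has area at least $w/(3c)$, and by Lemma 3.2 the tubes cover at least half of it.

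Let $B$ have diameter $\Delta_B$, and width $u$ perpendicular to a diameter. Its area is at least $u\Delta_B/2$, while each piece covers at most $w\Delta_B$ of it. Therefore $u\le12Dw$.

All tubes but at most one make an angle of at least $\sqrt w/4$ with this diameter. Together they cover only $O(Du\sqrt w)=o(w)$ of $B$. So some piece of the remaining tube meets $B$ in area at least $w/(20c)$.

The image of this intersection is a convex subset of the unit square with area at least $1/(20c)$. Its inradius is at least its area divided by its perimeter, and so at least $1/(80c)$. Hence it contains a grid square, and $B$ contains a tile. By property 3, only tiles of $T$ can lie in $B$. This identifies $J$, and (4) gives $\mathcal I=\Omega(\log\frac1w)$.

*Bounding the information.* Under $\mathbb Q$, let the $X_i$ be independent and uniform in the square. Let $f_i$ be the density of $Q_i$. We have $\mathrm{KL}(\mathbb P_T\|\mathbb Q)=-\lambda\ln(1-w)\le\lambda w+1$. A law that avoids $T$ has divergence at least $-\ln(1-Q_i(T))\ge Q_i(T)$ from $Q_i$.

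Each point $p$ lies in $T$ with probability $w$. With $Y(p)=\mathbb E_T[Y_T\mid p\in T]$, equation (5) therefore gives

$$\mathcal I\le1+w\sum_{i=1}^\lambda\Big(1-\mathbb E_{\mathbb Q}\int f_i(p)Y(p)\,dp\Big).\tag{7}$$

We claim that $Y(p)$ is concentrated around its $\mathbb Q$-mean, which is $1$. Two independent tubes conditioned to contain $p$ still have independent uniform slopes, and

$$\mathbb E_{\mathbb Q}[Y_TY_{T'}]=\Big(\frac{1-2w+\operatorname{vol}(T\cap T')}{(1-w)^2}\Big)^{\lambda}.$$

This is always at most $(1-w)^{-\lambda}=O(w^{-1/8})$. It is at most $1+O(\lambda w^{3/2})$ unless the slopes are within $\sqrt w$, which has probability at most $2\sqrt w$. So $Y(p)$ has variance $O(w^{3/8})$.

Put $\Lambda=w^{-1/16}$. Since $Y\ge0$ and $t\ln t\ge-1$, we have

$$f_iY\ge\min(f_i,\Lambda)-\Lambda|Y-1|,\qquad 1-\int\min(f_i,\Lambda)\le\frac{1+\int f_i\ln f_i}{\ln\Lambda}.$$

Substituting in (7) and applying (6),

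$$\mathcal I\le1+\frac{w(\lambda+S)}{\ln\Lambda}+O(\lambda w\Lambda w^{3/16})=\frac{16wS}{\ln(1/w)}+O(1).$$

It follows that $S=\Omega(\frac1w\log^2\frac1w)$. □

### 4.2 Full-Size Boxes

**Theorem 4.2.** *For every fixed $d\ge6$, finding a full-size cold spot among axis-parallel boxes with probability $2/3$ requires $\Omega(\frac1\varepsilon\log^2\frac1\varepsilon)$ bits, even if all coordinates are multiples of $1/(2r)$.*

*Proof.* Use the cells of Section 3.2 with $g=1$ and $m=h+1$, where $h$ is the largest integer with $\alpha2^{-h}>16\varepsilon$.

In a second unit square, call a dyadic rectangle a *frame* if its sides are $2^{-j}$ and $2^{j-h}$, in this order, for some $1\le j\le h$. There are $k'=h2^h$ frames, so $kk'=\Theta(\frac1\varepsilon\log^2\frac1\varepsilon)$. A *probe* is the center of a dyadic square of side $2^{-h}$. Each probe lies in exactly $h$ frames.

*The stream.* The vector $X$ has one bit for each pair $e=(C,F)$ of a cell and a frame. For each frame $F=[a_1,b_1]\times[a_2,b_2]$, let $z=X_{(\cdot,F)}$ and insert the points

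$$\Big(p,\ \frac{1+a_1}2,\ \frac{b_1}2,\ \frac{1+a_2}2,\ \frac{b_2}2,\ \frac12,\dots,\frac12\Big),$$

where $p$ ranges over the planar grid centers in $A_z$. Give all points the same multiplicity, chosen so that their total number $N$ lies in $[n/4,n/3]$.

Write $I(t)=(\frac t2,\frac{1+t}2)$. A cell $C$ and a probe $y$ define the box

$$T(C,y)=C\times I(y_1)^2\times I(y_2)^2\times(0,1)^{d-6}$$

of volume $V=\alpha/16$. It contains the displayed point exactly when $p\in C$ and $y\in F$. We say that this box *owns* the $h$ bits $(C,F)$ with $y\in F$. By Lemma 3.3, each owned bit equal to one contributes $2\alpha N/k'$ points. So a box that owns at least $h/8$ ones holds more than $\varepsilon n$ points.

Let $T_1,\dots,T_D$ be uniform boxes of this form, where $D=\lfloor e^{h/64}\rfloor$. Under $\mathbb Q$, the bits are independent and equal to one with probability $1/4$. The law $\mathbb P_T$ is the same, except that the bits owned by $T$ are zero. Append the mask of the $D$ boxes, and $\lfloor\varepsilon n\rfloor+1$ copies of the center of each of their facets. The facet centers contribute $o(n)$ points.

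*Recovering $J$.* With probability $1-o(1)$ the $D$ cells are admissible, in which case $T$ is empty. Each of the other boxes then owns at least $h/8$ ones, except with probability $e^{-h/32}=o(1/D)$.

A correct output $B$ has volume at least $V>2^h\varepsilon$. By Lemmas 3.2 and 3.4, it covers more than half of some $T_i$, and so contains the center of $T_i$. If $B$ extended beyond a facet of $T_i$, it would contain the center of that facet, which is impossible. Hence $B\subseteq T_i$, and by volume $B=T_i$. This forces $i=J$, and (4) gives $\mathcal I=\Omega(h)$.

*Bounding the information.* Order the bits arbitrarily, and let $f_e=Q_e(\{1\})$. We have $\mathrm{KL}(\mathbb P_T\|\mathbb Q)=h\ln\frac43$. Keep only the owned bits in (5), and put $Y(e)=\mathbb E_T[Y_T\mid T\text{ owns }e]$. Each bit is owned with probability $h/(kk')$, so

$$\mathcal I\le\mathbb E_T\mathbb E_{\mathbb P_T}\sum_{T\text{ owns }e}\ln\frac{1-f_e}{3/4}\ \le\ \frac{4h}{3kk'}\sum_e\mathbb E_{\mathbb Q}\Big[Y(e)\,\big|f_e-\tfrac14\big|\Big].$$

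If two boxes own $t$ bits in common, then $\mathbb E_{\mathbb Q}[Y_TY_{T'}]=(4/3)^t$. Two independent boxes that own $e=(C,F)$ have independent uniform probes in $F$. For $i=1,2$, let $G_i$ count the consecutive digits of coordinate $i$, beyond those fixed by $F$ and up to digit $h$, on which the probes agree. Then $t\le1+G_1+G_2$. The $G_i$ are independent, and $\Pr[G_i\ge j]\le2^{-j}$. Thus $\mathbb E_{\mathbb Q}Y(e)^2\le\frac43(\frac32)^2=3$.

By Pinsker's inequality and (6), $\sum_e\mathbb E_{\mathbb Q}(f_e-\frac14)^2\le S/2$. Cauchy–Schwarz now gives $\mathcal I\le2h\sqrt{S/(kk')}$, and therefore $S=\Omega(kk')$. □

## 5 Upper Bounds

All our algorithms test a fixed family $\mathcal F$ of candidates. They accept those with at most $\varepsilon n/c$ points, reject those with more than $\varepsilon n$, and report the largest accepted candidate.

By the pigeonhole principle, some quadtree cube of volume at least $v_0=\varepsilon/(2^dc)$ has at most $\varepsilon n/c$ points. It is therefore enough that every region of volume at least $v_0$ contain a candidate with at least $1/c$ of its volume.

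### 5.1 Counting and Sampling

Sample each point independently with probability $\min\{1,C\ln(|\mathcal F|/\delta)/(\varepsilon n)\}$, where $C$ is a large constant. By Chernoff's bound, with probability $1-\delta$ the sample counts separate all candidates that must be accepted from all that must be rejected. There is a constant-factor margin on both sides of the threshold.

**Theorem 5.1.** *The planar bounds of Theorems 3.5 and 4.1 are tight. So is the bound of Theorem 4.2, when coordinates are multiples of $1/R$ for a power of two $R$ with $4\varepsilon^{-2}\le R\le\varepsilon^{-O(1)}$.*

*Proof.* *Squares and boxes.* We use canonical boxes, as in [7]. Let $\gamma$ be a sufficiently small constant power of two. An interval is *canonical* if, for some $j\ge0$, its length lies in $(2^{-j-1},2^{-j}]$ and its endpoints are multiples of $\gamma2^{-j}$. Rounding inward turns any interval into a canonical one and loses at most a $4\gamma$ fraction of its length.

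Let $\mathcal F$ consist of the products of canonical intervals that have volume at least $v_0/c$. Each choice of scales $j_1,\dots,j_d$ gives $O(2^{j_1+\dots+j_d})$ boxes, of which $O(1)$ contain any given point. Hence $|\mathcal F|=O(\frac1\varepsilon\log^{d-1}\frac1\varepsilon)$, and each point lies in $O(\log^d\frac1\varepsilon)$ candidates.

For squares, we trim the two rounded sides to equal length, so the $O(1/\varepsilon)$ square candidates suffice. Quadtree cells are their own candidates. For each candidate we keep a counter of sampled points that stops just above the threshold. Each counter takes $O(\ell)$ bits.

*Convex regions.* A convex region of area at least $v_0$ in the unit square contains a disk of radius $v_0/4$. By a theorem of Sas [12], every convex body contains a $j$-gon with at least a $\frac j{2\pi}\sin\frac{2\pi}j$ fraction of its area. Take a large constant $j$, shrink this polygon by a factor $1-\gamma$ about the center of the disk, round its vertices to multiples of $\varepsilon^3$, and take their convex hull. For a rotated rectangle, shrink the rectangle itself, and round its center, sides, and angle.

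This gives $\varepsilon^{-O(1)}$ candidates. The candidate obtained from a region lies at distance $\Omega(\varepsilon)$ from its boundary. We may therefore test a candidate by counting the points in all grid squares of side $1/r$ that meet it. It suffices to store the grid squares of $O(\frac1\varepsilon\log\frac1\varepsilon)$ sampled points. Here we use $\delta=1/10$, and abort if the sample exceeds ten times its expected size.

*Full-size boxes.* Rounding the endpoints of an open box outward to multiples of $1/R$ adds no points. Take all $R^{O(1)}$ such boxes as candidates, and again store the sample. □

### 5.2 Boxes in Higher Dimensions

For $d\ge3$, counting and sampling both cost at least $\frac1\varepsilon\log^2\frac1\varepsilon$ bits. We do better by compressing the sample, using the fact that each point lies in few candidates.

**Lemma 5.2.** *Suppose that each point lies in at most $\Delta$ candidates. Let $0<\gamma\le1/2$ and $t=\gamma^{-1}\ln(16\Delta/\gamma^2)$. Every multiset $A$ of even size has a half $A'$ such that, for all $F\in\mathcal F$,*

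$$\big|\,2|A'\cap F|-|A\cap F|\,\big|\le\gamma|A\cap F|+t .$$

*Proof.* Pair the points, and keep a random point of each pair. Put $y=\gamma^2/(8\Delta)$. By Hoeffding's inequality, a candidate with $a\ge1$ points violates the bound with probability at most

$$2e^{-(\gamma a+t)^2/(2a)}\le ye^{-\gamma^2a/2}\le y(1-y)^{2a\Delta}.$$

This event shares random choices with at most $2a\Delta$ others. The Lovász Local Lemma [2] states that all the events can be avoided if each has probability at most $y(1-y)^{\nu}$, where $\nu$ is its number of neighbors in a dependency graph. □

**Theorem 5.3.** *In any fixed dimension, a $c$-approximate cold spot among axis-parallel boxes can be found with probability $2/3$ using $O(\frac1\varepsilon\log\frac1\varepsilon(\log\log\frac1\varepsilon)^4)$ bits.*

*Proof.* Use the canonical boxes, so that $\Delta=O(\log^d\frac1\varepsilon)$. Sample with $\delta=1/10$, and abort if the sample exceeds $n_0=\Theta(\frac1\varepsilon\log\frac1\varepsilon)$, ten times its expected size. The position of a point relative to all candidates is described by $O(\log\frac1\varepsilon)$ bits.

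We process the sample by the standard merge-and-reduce method (see [3]). Put $H=\lceil\log_2(\varepsilon n_0)\rceil$, $\gamma=\kappa/H$, and $s=\lceil Ht/(\kappa\varepsilon)\rceil$, where $\kappa$ is a small constant and $t$ is as in Lemma 5.2. Keep buffers $0,\dots,H$ of capacity $2s$. Points in buffer $j$ have weight $2^j$. When a buffer fills, halve it by Lemma 5.2 and move the survivors to the next buffer. Buffer $H$ never fills.

Fix a candidate. Let $a_j$ be the weight inside it of the points that ever enter buffer $j$, plus that of the points left in earlier buffers at the end. Then $a_0$ is its sample count, and $a_H$ can be read from the final buffers. Buffer $j$ is halved at most $n_0/(2^{j+1}s)$ times, so

$$|a_{j+1}-a_j|\le\gamma a_j+\frac{tn_0}{2s}.$$

It follows that $|a_H-a_0|=O(\kappa)(a_0+\varepsilon n_0)$. The threshold is $\Theta(\varepsilon n_0)$, so for small $\kappa$ the separation survives. Since $H=\Theta(\log\log\frac1\varepsilon)$ and $t=O(H^2)$, the buffers hold $O(H^4/\varepsilon)$ points. □

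## 6 Conclusion

For long streams and a fixed approximation factor, the memory needed to find a cold spot depends on the shape of the regions. For quadtree cells, the $\log R$ factor in the size of the ASP can be removed. For rectangles on a sufficiently fine polynomial grid, every deterministic summary must pay it. For convex regions, and for full-size boxes in six or more dimensions, random sampling is optimal at failure probability $1/3$.

Three questions remain open. For boxes in dimension $d\ge3$, our randomized bounds differ by a factor of $(\log\log\frac1\varepsilon)^3$. We do not know whether Theorem 4.2 holds in fewer than six dimensions. We also have not determined the deterministic complexity for convex regions, or for boxes outside the plane.

## References

[1] I. Aden-Ali, Y. Han, J. Nelson, and H. Yu. On the amortized complexity of approximate counting. arXiv:2211.03917, 2022.

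[2] N. Alon and J. H. Spencer. *The Probabilistic Method*. Wiley, 4th edition, 2016.

[3] A. Bagchi, A. Chaudhary, D. Eppstein, and M. T. Goodrich. Deterministic sampling and range counting in geometric data streams. arXiv:cs/0307027, 2003.

[4] A. Bhattacharyya, P. Dey, and D. P. Woodruff. An optimal algorithm for $\ell_1$-heavy hitters in insertion streams and related problems. In *Proc. 35th PODS*, 2016. arXiv:1603.00213.

[5] M. Braverman, S. Garg, and D. P. Woodruff. The coin problem with applications to data streams. In *Proc. 61st FOCS*, 2020.

[6] T. M. Chan. Faster algorithms for largest empty rectangles and boxes. arXiv:2103.08043, 2021.

[7] A. Dumitrescu and M. Jiang. On the largest empty axis-parallel box amidst $n$ points. arXiv:0909.3127, 2009.

[8] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* **23** (2013), 532–569.

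[9] J. Hershberger, N. Shrivastava, S. Suri, and Cs. D. Tóth. Adaptive spatial partitioning for multidimensional data streams. *Algorithmica* **46** (2006), 97–117.

[10] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *Proc. 35th PODS*, 2016. arXiv:1407.3740.

[11] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* **26** (2013), 645–658.

[12] E. Sas. Über eine Extremumeigenschaft der Ellipsen. *Compositio Math.* **6** (1939), 468–470.

[13] Y. Wang. Tight streaming lower bounds for deterministic approximate counting. arXiv:2406.12149, 2024.

[14] Z. Wei and K. Yi. The space complexity of 2-dimensional approximate range counting and combinatorial discrepancy. arXiv:1207.4382. Preliminary version in *Proc. 24th SODA*, 2013.
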